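\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sal}{\mathbf{S}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{\LARGE\bf A characterization of the induction motor energy
functions that saturable iron can approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which energy functions of the saturated induction motor are limits of magnetostatic energies of coils wound on iron. The iron is isotropic and anhysteretic, with concave magnetization curves; geometry, permeabilities and numbers of turns are unrestricted. The answer is a family of inequalities, indexed by the matrices that contract both the maximum norm and a weighted Euclidean norm. A second family characterizes the limits of equivalent circuits in which each inductor saturates with its own flux. For quadratic-plus-quartic energies with the symmetries of the motor, the first family reduces to convexity of the quartic part, and the admissible normal forms fill a hexagon. We then show that, for smooth nondegenerate energies, no such circuit gives a no-load saliency orthogonal to the flux, whereas iron allows one.
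\end{abstract}

\section{Introduction}

Low-speed sensorless control of the Induction Motor (IM) by signal injection usually exploits the saliency created by magnetic saturation~\cite{JL}. Combes, Malrait, Martin and Rouchon~\cite{CMMR} describe this saliency as a block of the Hessian of an energy function, which by symmetry depends on three scalar invariants of the stator and rotor fluxes. They measure a saliency almost orthogonal to the rotor flux. Lacking a parametrization of the energy that fits their motor, they study observability on a fictitious quartic energy.

Two kinds of models are commonly used for such a fit. Equivalent circuits with saturable inductors, see e.g.~\cite{SS}, are physical by construction, but the usual ones miss some observed effects, which has led to ``mutual saturation'' terms~\cite{THL}. Energy-based models~\cite{Jebai,Combes} are more flexible, and enforce reciprocity~\cite{MW} and the construction symmetries; recent gradient networks for synchronous machines also enforce convexity~\cite{Li}. These conditions are necessary. To our knowledge, nobody has asked what must be added to make them sufficient: which energy functions, hence which saliencies, can saturable iron produce at all? And would a large enough equivalent circuit produce them too?

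We answer both questions for isotropic anhysteretic iron with concave magnetization curves, up to arbitrarily accurate approximation. Like the models of~\cite{Jebai,CMMR}, the answer ignores the internal layout. Our conditions are necessary whatever the geometry, and sufficient for some static device with four windings, which need not look like a cylindrical machine. They are strictly stronger than convexity, and they can be solved explicitly for the quadratic-plus-quartic energies of the IM. The fictitious energy of~\cite{CMMR} violates them. Equivalent circuits obey further conditions, and the difference shows in the no-load saliency.

The separation argument below is modeled on the duality between operators and Banach spaces of Kwapie\'n~\cite{Kw} and Hernandez~\cite{He}, developed in~\cite{Pi,dlS}. That theory describes norms, in particular those of subspaces of quotients of~$L_p$. Here the energies are not homogeneous, and the subspaces and quotients must be built from iron. Realizing a functional by high-contrast media is in the spirit of~\cite{CS}, which treats linear diffusion.

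Section~\ref{sec:model} defines the models, states the characterization and proves its necessity. Section~\ref{sec:synth} proves its sufficiency. Section~\ref{sec:quartic} solves the quartic case, and section~\ref{sec:sal} draws the consequences for the saliency.

\section{The saturated IM as an iron device}\label{sec:model}

\subsection{Energy function and saliency matrix}

Let $x=(\phi_s,\phi_r)\in\R^2\times\R^2$ collect the stator and rotor fluxes in a common $dq$~frame. Following~\cite{CMMR}, the currents derive from the magnetic energy~$H$,
\[
 \imath_s=\frac{\partial H}{\partial\phi_s},\qquad
 \imath_r=\frac{\partial H}{\partial\phi_r}.
\]
The energy of an IM is \emph{invariant}: $H(O\phi_s,O\phi_r)=H(\phi_s,\phi_r)$ for every orthogonal $2\times2$ matrix~$O$. Signal injection measures the saliency matrix
\[
 \Sal:=\frac{\partial^2H}{\partial\phi_s^2}
 =\begin{pmatrix}a+b\cos\sigma&b\sin\sigma\\
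 b\sin\sigma&a-b\cos\sigma\end{pmatrix},\quad b\ge0.
\]
When $b>0$, we call \emph{saliency axis} the eigendirection of the larger eigenvalue~$a+b$; its angle is~$\sigma/2$. By invariance $\Sal(0)=a_0\Id$, where $a_0$ is the unsaturated value of~$a$.

In steady state $R_r\imath_r=-\omega_g\J\phi_r$, with $R_r$ the rotor resistance, $\omega_g$ the slip speed and $\J$ the rotation by~$\pi/2$. Thus $\imath_r$ is orthogonal to~$\phi_r$, and vanishes at zero torque. We call \emph{no-load state} a state where $\imath_r=0$.

\subsection{Three ways to build an energy function}

A \emph{saturating law} is a $C^1$ function $w$ on $[0,\infty)$ such that $w(0)=w'(0)=0$ and $w'$ is nonnegative and convex. It gives the energy density as a function of the magnitude of the induction. Since $w'$ is the field strength, its convexity expresses the concavity of the magnetization curve. Equivalently,
\begin{equation}\label{eq:knee}
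 w(t)=\int_{[0,\infty)}(t-k)_+^2\,d\varrho(k)
\end{equation}
for a locally finite measure $\varrho\ge0$. The law $(t-k)_+^2$ describes an ideal iron with its knee at~$k$.

An \emph{iron device} consists of finitely many bounded regions of~$\R^3$, each with a saturating law, surrounded by air, whose law is $t^2/(2\mu_0)$. It has four windings, described by bounded compactly supported vector fields $T_1,\dots,T_4$; the curl of $T_l$ is the current density of winding~$l$ per unit current. Its energy is
\begin{equation}\label{eq:field}
 H(x)=\inf_B\int_{\R^3}w\bigl(z,|B(z)|\bigr)\,dz,
\end{equation}
over the fields $B\in L^2$ with $\dv B=0$ and $\int T_l\cdot B=x_l$ for $l=1,\dots,4$. This is the magnetostatic model of a two-axis motor at a given rotor position.

A \emph{reluctance network} is a finite oriented graph, with loops and multiple edges allowed. Each edge~$e$ has a saturating law~$w_e$ and a vector of turns $n_e\in\R^4$. Its energy is
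\begin{equation}\label{eq:network}
 H(x)=\inf_f\sum_ew_e(|f_e|),
\end{equation}
over the edge fluxes $f_e\in\R$ that are conserved at every node and satisfy $\sum_ef_en_e=x$.

An \emph{equivalent circuit} has $N$ independent flux space vectors, the columns of $v\in\R^{2\times N}$. The fluxes of its finitely many inductors and its two terminal fluxes are real linear combinations of them. Its energy is
\begin{equation}\label{eq:circuit}
 H(x)=\inf\Bigl\{\sum_ew_e(|v\xi^e|):\ vP=(\phi_s\ \phi_r)\Bigr\},
\end{equation}
with $\xi^e\in\R^N$, $P\in\R^{N\times2}$ and saturating laws~$w_e$. For instance the T~circuit has energy
\[
 \min_{\phi_m}\ w_1(|\phi_s-\phi_m|)+w_2(|\phi_m|)+w_3(|\phi_r-\phi_m|).
\]
Any topology is allowed, with ideal transformers of real ratio, but each inductor saturates only with its own flux. The mutual saturation terms of~\cite{THL} are thus not allowed in~\eqref{eq:circuit}.

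We only consider models whose energy is finite everywhere. We call $H:\R^4\to[0,\infty)$ \emph{iron-realizable} if it is a pointwise limit of energies~\eqref{eq:field}, and \emph{circuit-realizable} if it is a pointwise limit of energies~\eqref{eq:circuit}. All these energies are convex, so pointwise convergence is uniform on compact sets~\cite[Thm.~10.8]{Ro}. In particular, a limit of realizable functions is realizable.

\subsection{The inequalities inherited from the iron}\label{sec:tests}

Let $\ell\in\{1,2\}$. A \emph{test} consists of finitely many weights $\mu_i,\lambda_j\ge0$ and real $\ell\times\ell$ matrices $A_{ij}$ such that, for all $\xi_j\in\R^\ell$,
\begin{subequations}\label{eq:test}
\begin{align}
 \max_i\Bigl|\sum_jA_{ij}\xi_j\Bigr|&\le\max_j|\xi_j|,\label{eq:testinf}\\
 \sum_i\mu_i\Bigl|\sum_jA_{ij}\xi_j\Bigr|^2&\le\sum_j\lambda_j|\xi_j|^2.\label{eq:testtwo}
\end{align}
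\end{subequations}
For $\ell=1$ we speak of a \emph{scalar test} and view $x$ as a $1\times4$ row. For $\ell=2$ we speak of a \emph{matrix test} and view $x$ as the $2\times2$ matrix with columns $\phi_s,\phi_r$. The function $H$ \emph{passes} the test if, for all states~$x_j$,
\begin{equation}\label{eq:pass}
 \sum_i\mu_iH\Bigl(\sum_jA_{ij}x_j\Bigr)\le\sum_j\lambda_jH(x_j).
\end{equation}

\begin{theorem}\label{th:main}
Let $H:\R^4\to[0,\infty)$.
\begin{itemize}
\item[(a)] $H$ is iron-realizable if and only if it passes every scalar test. This holds if and only if it is a pointwise limit of energies of reluctance networks.
\item[(b)] $H$ is circuit-realizable if and only if it passes every matrix test.
\end{itemize}
\end{theorem}

We first prove that the tests are necessary. For a scalar test, \eqref{eq:testinf} means $\sum_j|A_{ij}|\le1$, and \eqref{eq:testtwo} can be applied componentwise. Hence \eqref{eq:test} holds for vectors $\xi_j$ of any dimension.

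For either kind of test we now use a truncation familiar in interpolation theory, see e.g.~\cite{LS}. Given $k\ge0$, write $\xi_j=\xi_j'+\xi_j''$ with $|\xi_j'|\le k$ and $|\xi_j''|=(|\xi_j|-k)_+$. By~\eqref{eq:testinf},
\[
 \Bigl(\Bigl|\sum_jA_{ij}\xi_j\Bigr|-k\Bigr)_+
 \le\Bigl|\sum_jA_{ij}\xi_j''\Bigr|.
\]
We square, apply \eqref{eq:testtwo} to the $\xi_j''$, and integrate over~$k$. By~\eqref{eq:knee}, every saturating law satisfies
\begin{equation}\label{eq:law}
 \sum_i\mu_i\,w\Bigl(\Bigl|\sum_jA_{ij}\xi_j\Bigr|\Bigr)
 \le\sum_j\lambda_j\,w(|\xi_j|).
\end{equation}

Let $B_j$ be nearly optimal for $x_j$ in~\eqref{eq:field}. For a scalar test, $\sum_jA_{ij}B_j$ is admissible for $\sum_jA_{ij}x_j$. Integrating \eqref{eq:law} with $\xi_j=B_j(z)$ gives~\eqref{eq:pass}. The same argument applies to~\eqref{eq:network}. It also applies to~\eqref{eq:circuit} with a matrix test, because multiplying $v$ by $A_{ij}$ on the left commutes with multiplying it by $\xi^e$ or $P$ on the right. Finally, \eqref{eq:pass} is preserved by pointwise limits, so necessity is proved.

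Two scalar tests deserve to be written out. For $t,\theta\in(0,1)$, take the single row $(t,1-t)$ with $\mu=1$ and $\lambda=\bigl(t^2/\theta,(1-t)^2/(1-\theta)\bigr)$. This is a test by the Cauchy--Schwarz inequality, and optimizing over~$\theta$ gives
\begin{equation}\label{eq:sqrt}
 \sqrt H\ \text{ is convex.}
\end{equation}
A function that passes the scalar tests is therefore convex, hence continuous. Next take the rows $(\frac12,\frac12)$ and $(\frac12,-\frac12)$, with $\mu=(2,2)$ and $\lambda=(1,1)$. This gives an inequality of Clarkson type,
\[
 H(x+y)+H(x-y)\ge2H(x)+2H(y).
\]
In particular $H(0)=0$. If $H$ is~$C^2$, letting $y\to0$ yields
\begin{equation}\label{eq:hess}
 \nabla^2H(x)\succeq\nabla^2H(0)\quad\text{for all }x.
\end{equation}

\section{Synthesis of a prescribed energy function}\label{sec:synth}

We now prove that the tests are sufficient. We first approximate $H$ using ideal transformers, which settles part~(b). For part~(a) we then replace the transformers by a graph, and the graph by iron.

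\subsection{A model with ideal transformers}\label{sec:sep}

Assume $H$ passes all tests of size~$\ell$. A scalar test gives the matrix test $A_{ij}\Id$, so in both cases $H$ is continuous. Fix a cube $D\subset\R^4$ and $\eps>0$. Triangulate $D$ so that $H$ varies by less than $\eps$ on each simplex, and let $x_1,\dots,x_J$ be the vertices.

Consider the block rows $v=(v_1\ \cdots\ v_J)$ with $v_j\in\R^{\ell\times\ell}$. Let $P$ be the matrix obtained by stacking the~$x_j$, so that $vP=\sum_jv_jx_j$. The map $v\mapsto vP$ is onto. Similarly, $v\xi=\sum_jv_j\xi_j$ for $\xi\in\R^{\ell J}$. Let $I_j$ be the block row with the identity in position~$j$ and zeros elsewhere. Let $\mathcal K$ be the ball $\|v\|\le R$ in the Frobenius norm, where $\eps R^2\ge\max_DH$. Finally, let $\mathcal F$ be the convex cone of the finite sums
\[
 F(v)=\sum_ec_e\bigl(|v\xi^e|-k_e\bigr)_+^2,\qquad c_e,k_e\ge0.
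\]
We claim that some $F\in\mathcal F$ satisfies
\begin{subequations}\label{eq:claim}
\begin{align}
 F(v)-H(vP)+\eps&>0&&\text{for all }v\in\mathcal K,\\
 H(x_j)-F(I_j)+\eps&>0&&\text{for }j=1,\dots,J.
\end{align}
\end{subequations}

Suppose not. As $F$ varies, the left-hand sides describe a convex subset of $C(\mathcal K)\times\R^J$ which misses the open cone of strictly positive elements. By the Hahn--Banach and Riesz theorems, there are a finite measure $\mu\ge0$ on~$\mathcal K$ and numbers $\lambda_j\ge0$, with $M:=\mu(\mathcal K)+\sum_j\lambda_j>0$, such that for all $F\in\mathcal F$
\begin{multline*}
 \int F\,d\mu-\sum_j\lambda_jF(I_j)\\
 \le\int H(vP)\,d\mu-\sum_j\lambda_jH(x_j)-\eps M.
\end{multline*}
Taking $F=0$ gives
\begin{equation}\label{eq:fail}
 \int H(vP)\,d\mu>\sum_j\lambda_jH(x_j).
\end{equation}
Multiplying $F$ by a large constant gives, for all $\xi$ and $k\ge0$,
\begin{equation}\label{eq:dom}
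 \int\bigl(|v\xi|-k\bigr)_+^2\,d\mu\le\sum_j\lambda_j\bigl(|\xi_j|-k\bigr)_+^2.
\end{equation}
For $k=\max_j|\xi_j|$ the right-hand side vanishes. Hence $|v\xi|\le\max_j|\xi_j|$ for all $\xi$ and all $v$ in the support of~$\mu$.

By Carath\'eodory's theorem there is a finite sum $\sum_i\mu_i\delta_{v^i}$, with $\mu_i\ge0$ and the $v^i$ in the support of~$\mu$, which has the same integrals as~$\mu$ against $H(vP)$ and against all quadratic monomials in~$v$. Put $A_{ij}:=v^i_j$. We have just obtained~\eqref{eq:testinf}, and \eqref{eq:dom} with $k=0$ gives~\eqref{eq:testtwo}. By~\eqref{eq:fail}, $H$ fails this test. This contradiction proves the claim.

The inequalities \eqref{eq:claim} are strict and $\mathcal K$ is compact, so we may take the $\xi^e$ rational. Set
\[
 G(v):=F(v)+\eps\|v\|^2,\qquad H_G(x):=\min_{vP=x}G(v).
\]
Notice $G\in\mathcal F$, since $\|v\|^2$ is the sum of $|v\xi|^2$ over the standard basis. Let $x\in D$ and $vP=x$. If $v\in\mathcal K$ then $G(v)>H(x)-\eps$, and otherwise $G(v)\ge\eps R^2\ge H(x)$. On the other hand $H_G(x_j)\le G(I_j)<H(x_j)+3\eps$, and $H_G$ is convex. Therefore
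\[
 H-\eps\le H_G\le H+4\eps\quad\text{on }D.
\]
Letting $D$ grow and $\eps\to0$, we see that $H$ is a limit of functions~$H_G$. For $\ell=2$ they have the form~\eqref{eq:circuit}, which proves part~(b).

\subsection{From transformers to a reluctance network}

Let $\ell=1$. Write $G(v)=\sum_{e=1}^Ew_e(|v\xi^e|)$, where $\xi^1,\dots,\xi^J$ is the standard basis. Put $n_e:=x_e$ for $e\le J$, and $n_e:=0$ otherwise. The vectors $(v\xi^e)_e$ form a rational subspace $V$ of~$\R^E$, and
\[
 H_G(x)=\min\Bigl\{\sum_ew_e(|y_e|):\ y\in V,\ \sum_ey_en_e=x\Bigr\}.
\]
In general $V$ is not the space of conserved fluxes of a graph. But a large lattice imposes it on average.

Being rational, $V$ can be written $\{y:\sum_ey_eg_e=0\}$ with $g_e\in\Z^r$, for some $r\ge1$. Consider the graph on~$\Z^r$ with an edge $(z,e)$ from $z$ to $z+g_e$ for all $z$ and~$e$. Keep the edges with $z\in\{1,\dots,L\}^r$, together with their endpoints. Give edge $(z,e)$ the law $L^{-r}w_e$ and the turns $L^{-r}n_e$. We show that the energy $H_L$ of this network tends to~$H_G$.

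Let $f$ be admissible for $x$, and let $y_e:=L^{-r}\sum_zf_{z,e}$ be its means. Multiplying the conservation law at each node by the position of that node and summing gives $\sum_ey_eg_e=0$. So $y\in V$, and $\sum_ey_en_e=x$. By Jensen's inequality the energy of~$f$ is at least $\sum_ew_e(|y_e|)$. Hence $H_L\ge H_G$.

Conversely, for every $y\in V$ there is a finitely supported conserved flux $\chi$ on the infinite graph with $\sum_z\chi_{z,e}=y_e$. Indeed, if $y$ is an integer vector, a walk that takes $|y_e|$ steps of each type~$e$, forward or backward according to the sign of~$y_e$, is closed; send a unit flux along it. The general case follows by linearity, as integer vectors span~$V$.

Take $y$ optimal for $H_G(x)$, and a box of $\Z^r$ containing the $z$ for which some $\chi_{z,e}\ne0$. The number $M_L$ of translations that move this box into $\{1,\dots,L\}^r$ satisfies $M_L/L^r\to1$. Let $f$ be $L^r/M_L$ times the sum of the corresponding translates of~$\chi$. It is a conserved flux on the finite network with means exactly~$y_e$, hence is admissible for~$x$. It is bounded independently of~$L$, and $f_{z,e}=(L^r/M_L)y_e$ for all but $O(L^{r-1})$ values of~$z$. Its energy thus tends to $H_G(x)$, and $H_L(x)\to H_G(x)$.

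\subsection{From the network to an iron device}

It remains to realize the energy $H_0$ of a reluctance network. Represent its edges by disjoint straight bars in~$\R^3$, of unit length and cross-section, with unit axis vectors~$t_e$. For each node, prolong the incident bar ends by tubes that merge into a connected Lipschitz domain, called a joint. In three dimensions the joints can be kept apart from each other and from the rest of the bars.

Let $T_l:=(n_e)_l\,t_e$ in bar~$e$ and $T_l:=0$ elsewhere. The flux linkages are then $\sum_ef_en_e$, where $f_e$ is the integral of $B\cdot t_e$ over bar~$e$. Use the law $w_e(t)+\eta t^2$ in bar~$e$, the law $\eta t^2$ in the joints and the law $\nu t^2$ outside. Call $H_{\eta,\nu}$ the resulting energy, where $\nu=\infty$ means that $B$ vanishes outside.

We have $H_{0,\infty}=H_0$. To see this, let $B$ vanish outside. Test $\dv B=0$ against a compactly supported Lipschitz function equal to~1 on one joint, to~0 on the others, and affine along the bars. This shows $f$ is conserved, and by Jensen's inequality the energy is at least $\sum_ew_e(|f_e|)$. Conversely, given a conserved~$f$, put $B=f_et_e$ in the bars. In each joint, take the gradient of a solution of the Neumann problem with the matching normal fluxes; it exists because they sum to zero. This field is divergence-free and has energy $\sum_ew_e(|f_e|)$.

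Since admissible fields are in~$L^2$, $H_{\eta,\infty}$ decreases to $H_{0,\infty}$ as $\eta\to0$. For fixed $\eta>0$, $H_{\eta,\nu}$ increases to $H_{\eta,\infty}$ as $\nu\to\infty$. Indeed, nearly optimal fields are bounded in~$L^2$ and tend to zero outside. A weak limit is admissible for $H_{\eta,\infty}$, and the convex energy in the bars and joints is weakly lower semicontinuous.

Finally, substitute $B=cB'$ with $\nu c^2=1/(2\mu_0)$. The outer medium becomes air, the windings become $cT_l$, and the laws $w(ct)$ are still saturating. So $H_{\eta,\nu}$ is the energy of an iron device, and Theorem~\ref{th:main} is proved.

Notice that all constraints beyond convexity and evenness come from the concavity of the magnetization curve. If all convex laws $w\ge0$ with $w(0)=0$ were allowed, we could add the functions $|v\xi|$ to~$\mathcal F$. The scalar test built in section~\ref{sec:sep} could then be taken to satisfy also $\sum_i\mu_i|A_{ij}|\le\lambda_j$. By Jensen's inequality, every even convex $H$ with $H(0)=0$ passes such a test, and would therefore be realizable.

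\section{Quartic energy functions}\label{sec:quartic}

The simplest saturated models, such as the one in~\cite{CMMR}, add a quartic form to the unsaturated energy. For them the scalar tests reduce to~\eqref{eq:hess}. We write $p\wedge m:=\det(p\ m)$.

\begin{theorem}\label{th:quartic}
Let $H_2\ge0$ be an invariant quadratic form and $H_4$ an invariant quartic form.
\begin{itemize}
\item[(a)] $H_2+H_4$ is iron-realizable if and only if $H_4$ is convex.
\item[(b)] If $H_4$ is positive definite, there are independent real linear combinations $p,m$ of $\phi_s,\phi_r$ such that
\begin{equation}\label{eq:normal}
 H_4=|p|^4+|m|^4+\alpha(p\cdot m)^2+\beta(p\wedge m)^2.
\end{equation}
\item[(c)] The form \eqref{eq:normal} is convex if and only if $(\alpha,\beta)$ lies in the closed hexagon with vertices
\[
 (0,0),\ (2,0),\ (6,2),\ (6,6),\ (2,6),\ (0,2).
\]
\end{itemize}
\end{theorem}

\subsection{Normal form and necessary conditions}

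We use the variables
\begin{align*}
 s_0&:=|p|^2+|m|^2,& s_1&:=|p|^2-|m|^2,\\
 s_2&:=2\,p\cdot m,& s_3&:=2\,p\wedge m,
\end{align*}
which satisfy $s_0^2=s_1^2+s_2^2+s_3^2$. If $p,m$ are seen as complex numbers, $(p,m)\mapsto(s_1,s_2,s_3)$ is the Hopf map. It is onto, and every rotation of $(s_1,s_2,s_3)$ is induced by a unitary change of~$(p,m)$.

An invariant polynomial is a polynomial in the entries of the Gram matrix $\Gamma$ of the two fluxes. Thus $H_4=Q(\Gamma)$ for a quadratic form~$Q$. If $H_4$ is positive definite, then $Q(\Gamma)\ge c\|\Gamma\|^2$ for $\Gamma\succeq0$ and some $c>0$. So $Q$ attains its minimum on $\{\Gamma\succ0,\ \det\Gamma=1\}$.

Choose real combinations $p,m$, with determinant~1, whose Gram matrix is the identity at this minimum. Stationarity says that $Q$ has no terms in $s_0s_1$ or $s_0s_2$. A real rotation mixing $p$ and $m$ fixes $s_0$ and turns $(s_1,s_2)$ by twice its angle, so it can remove the term in~$s_1s_2$. Eliminating $s_0^2$ leaves
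\begin{equation}\label{eq:kappa}
 H_4=\kappa_1s_1^2+\kappa_2s_2^2+\kappa_3s_3^2,
\end{equation}
where the $\kappa_i$ are positive. Scaling to $\kappa_1=1$ and using $|p|^2|m|^2=(p\cdot m)^2+(p\wedge m)^2$ gives \eqref{eq:normal}, with $\alpha=4\kappa_2-2$ and $\beta=4\kappa_3-2$. This proves~(b).

Along the line $p=(1,0)$, $m=(t,0)$, the form \eqref{eq:kappa} equals $\kappa_1+(4\kappa_2-2\kappa_1)t^2+\kappa_1t^4$. Convexity thus requires $\kappa_1\le2\kappa_2$. Every permutation of the $\kappa_i$ is induced by a linear change of variables in~$\R^4$, so convexity requires
\begin{equation}\label{eq:hex}
 \kappa_i\le2\kappa_j\quad\text{for all }i\ne j.
\end{equation}
In terms of $(\alpha,\beta)$, this is the hexagon.

\subsection{Realization of the hexagon}

The class of functions that pass the scalar tests is stable under nonnegative linear combinations, limits and linear changes of variables in~$\R^4$. A nonzero $\kappa$ satisfying \eqref{eq:hex} is a positive multiple of a point of the cube $[1,2]^3$. It is therefore a nonnegative combination of the permutations of $(2,1,1)$ and $(2,2,1)$, and it suffices to treat these two vectors.

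The first gives $2(|p|^4+|m|^4)$, which passes by~\eqref{eq:law}. The second gives $2\Phi(X)$, where $X:=(p\ m)$ and
\[
 \Phi(X):=\tr\bigl((X^TX)^2\bigr)
\]
is the sum of the fourth powers of the singular values of~$X$. We treat it by the Riesz--Thorin argument for Schatten norms, see e.g.~\cite{Si}.

If $X=\sum_l\delta_lu_l\tilde u_l^T$ is a singular value decomposition with $\delta_l>0$, put $X^{[z]}:=\sum_l\delta_l^zu_l\tilde u_l^T$. Given a scalar test and matrices~$X_j$, let $Y_i:=\sum_jA_{ij}X_j$, and
\begin{gather*}
 U:=\sum_i\mu_i\Phi(Y_i),\qquad W:=\sum_j\lambda_j\Phi(X_j),\\
 g(z):=\sum_i\mu_i\tr\Bigl(\bigl(Y_i^{[4-2z]}\bigr)^T\sum_jA_{ij}X_j^{[2z]}\Bigr).
\end{gather*}
The function $g$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, and $g(\frac12)=U$.

When $\operatorname{Re}z=0$, the inner sum has operator norm at most~1, because $\sum_j|A_{ij}|\le1$. The trace norm of $Y_i^{[4-2z]}$ is $\Phi(Y_i)$, so $|g(z)|\le U$. When $\operatorname{Re}z=1$, the squared Frobenius norms of $Y_i^{[4-2z]}$ and $X_j^{[2z]}$ are $\Phi(Y_i)$ and~$\Phi(X_j)$. The Cauchy--Schwarz inequality and \eqref{eq:testtwo}, applied to the real and imaginary parts of each entry, give $|g(z)|\le\sqrt{UW}$. The three-lines theorem yields $U\le U^{1/2}(UW)^{1/4}$, that is $U\le W$. So $\Phi$ passes.

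Every form in the hexagon thus passes the scalar tests. In particular it is convex, which proves~(c). If $H_4$ is any convex invariant quartic form, then $H_4\ge0$, and $H_4+\eps(|\phi_s|^4+|\phi_r|^4)$ passes by (b) and~(c). Hence $H_4$ passes. So does $H_2$, which is a sum of squares of linear forms, and $H_2+H_4$ is iron-realizable by Theorem~\ref{th:main}. The converse is~\eqref{eq:hess}, which completes the proof of~(a).

Notice that superposing teeth with prescribed fluxes and the law~$t^4$ would not fill the hexagon. Such a model is a sum of terms $(u\cdot p+u'\cdot m)^4$. The operator $(\partial_p\cdot\partial_m)^2$ maps each term to $24(u\cdot u')^2\ge0$, and maps \eqref{eq:normal} to $12\alpha-4\beta$. This excludes the vertex~$(0,2)$.

As an illustration, take $p=\phi_s+\phi_r$ and $m=\phi_s-\phi_r$. The fictitious energy of~\cite{CMMR} has the quartic part $c_1|p|^4+c_2|p|^2|m|^2$, with $c_1,c_2>0$. Restricted to fluxes along the $d$~axis, this form has the Hessian determinant $12c_2p^2(2c_1p^2-c_2m^2)$, which takes negative values. The energy is therefore not iron-realizable. Adding $c_3|m|^4$ with $c_3>0$ gives $\alpha=\beta=c_2/\sqrt{c_1c_3}$, so it repairs the model exactly when $c_2^2\le36c_1c_3$.

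\section{The saliencies of iron and of equivalent circuits}\label{sec:sal}

By Theorem~\ref{th:main}, circuit-realizable energies are iron-realizable. We now show that the converse fails, and that signal injection can detect the failure. In the following statement $\phi_r\ne0$, and the $d$~axis is taken along~$\phi_r$.

\begin{theorem}\label{th:sal}
In (a) and (b), let $H$ be invariant and~$C^2$, with $\nabla^2H(0)\succ0$.
\begin{itemize}
\item[(a)] If $H$ is iron-realizable, then $b\le a-a_0$ at every state. At a no-load state, $\Sal=\diag(S_d,S_q)$ with $S_d,S_q\ge a_0$.
\item[(b)] If $H$ is circuit-realizable, then moreover
\begin{equation}\label{eq:secant}
 a-b\ge\imath_{sq}/\phi_{sq}\quad\text{whenever }\phi_{sq}\ne0,
\end{equation}
and $S_d\ge S_q$ at every no-load state. The no-load saliency axis, when defined, is thus along the flux.
\item[(c)] Let $L_1,L_2,\tau,c_d,c_q$ be any positive numbers, and consider the unsaturated energy
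\[
 H_2=\frac{|\phi_s|^2}{2L_1}+\frac{|\phi_s-\tau\phi_r|^2}{2L_2}.
\]
There is an invariant quartic form $H_4$ such that $H_2+H_4$ is iron-realizable and, at all its no-load states,
\[
 \Sal=a_0\Id+|\phi_s|^2\diag(c_d,c_q).
\]
For $c_q>c_d$ the saliency axis is orthogonal to the flux, and $H_2+H_4$ is not circuit-realizable.
\end{itemize}
\end{theorem}

The inequalities in (a) follow from the stator block of~\eqref{eq:hess}. By~\eqref{eq:hess} again, $H$ is strictly convex. At a no-load state, $\phi_r$ is then the unique minimizer of $H(\phi_s,\cdot)$, and is fixed by every reflection that fixes~$\phi_s$. Hence $\phi_{sq}=0$. Since $H$ is even in~$\phi_{sq}$ when $\phi_{rq}=0$, the matrix $\Sal$ is diagonal there.

For (b), view the states as $2\times2$ matrices, and suppose
\[
 x^Tx=t\,x_1^Tx_1+(1-t)\,x_2^Tx_2,\qquad 0\le t\le1.
\]
Let $\hat x$ be the $4\times2$ matrix obtained by stacking $\sqrt t\,x_1$ and $\sqrt{1-t}\,x_2$. Then $|xu|=|\hat xu|$ for all $u\in\R^2$, so $x=(C_1\ C_2)\hat x$ for a $2\times4$ matrix $(C_1\ C_2)$ of operator norm at most~1. The blocks $A_1:=\sqrt t\,C_1$ and $A_2:=\sqrt{1-t}\,C_2$ satisfy
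\[
 |A_1\xi_1+A_2\xi_2|^2\le t|\xi_1|^2+(1-t)|\xi_2|^2.
\]
They form a matrix test with $\mu=1$ and $\lambda=(t,1-t)$. Therefore $H(x)\le tH(x_1)+(1-t)H(x_2)$.

In other words, if we write as in~\cite{CMMR}
\[
 H=h\bigl(\tfrac12|\phi_s|^2,\ \phi_s\cdot\phi_r,\ \tfrac12|\phi_r|^2\bigr),
\]
then $h$ is a \emph{convex function of the three invariants}. It is $C^2$ where the fluxes are independent, since one can take for $x$ the square root of the Gram matrix. There, with subscripts for partial derivatives, $\imath_s=h_1\phi_s+h_2\phi_r$ and
\[
 \Sal=h_1\Id+x\begin{pmatrix}h_{11}&h_{12}\\h_{12}&h_{22}\end{pmatrix}x^T\succeq h_1\Id.
\]
As $\phi_{rq}=0$, we have $h_1=\imath_{sq}/\phi_{sq}$, which gives~\eqref{eq:secant}. Now approach a no-load state by varying only~$\phi_{sq}$. Since $\imath_{sq}$ is odd in~$\phi_{sq}$, the quotient tends to~$S_q$. So $\min(S_d,S_q)\ge S_q$, which proves~(b).

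For (c), let $H_4$ be $\eps$ times the form~\eqref{eq:normal}, with
\[
 p:=\phi_s,\qquad m:=\gamma(\phi_s-\tau\phi_r),\qquad\eps,\gamma>0.
\]
Take $(\alpha,\beta)$ in the square $[0,2]^2$, which lies in the hexagon. The energy is then iron-realizable and strictly convex. All its terms involving $\phi_r$ are at least quadratic in~$m$, so the no-load states are exactly those with $m=0$. Adding $y$ to $\phi_s$ at such a state changes $(p,0)$ into $(p+y,\gamma y)$. The second-order terms in $y$ give
\begin{equation}\label{eq:noload}
 \Sal=a_0\Id+2\eps|\phi_s|^2\diag\bigl(6+\alpha\gamma^2,\ 2+\beta\gamma^2\bigr).
\end{equation}
Choose $\eps\le\min(c_d/12,c_q/4)$. The values of $\alpha,\beta$ that yield $c_d,c_q$ are then nonnegative, and at most~2 when $\gamma$ is large. This proves~(c).

The wedge term has a simple interpretation. Consider a ring of iron which carries, at the angular position given by the unit vector~$e$, the radial induction $p\cdot e$ and the tangential induction $m\cdot\J e$. The mean of $|B|^4$ around the ring is $\frac38$ times \eqref{eq:normal}, with $(\alpha,\beta)=(\frac23,2)$. By~\eqref{eq:noload}, the no-load saliency is then orthogonal to the flux when $\gamma^2>3$. This is a crude picture of tooth tips shared by the main and leakage fluxes, an interaction long known to create saliency~\cite{JL}. Theorem~\ref{th:sal} shows that enlarging the equivalent circuit cannot reproduce it.

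Orthogonality under load alone does not rule out a circuit. For the circuit energy $H_2+\eps|\phi_s-\tau\phi_r|^4$, the saliency axis is along~$\imath_r$, hence orthogonal to $\phi_r$ in every loaded steady state; but $b$ vanishes at no load. The measurements of~\cite{CMMR} exclude all circuits~\eqref{eq:circuit} if they violate~\eqref{eq:secant}, or if the orthogonal axis persists at no load with $b>0$. We have not examined the data, and make no claim about that particular motor.

\section{Conclusion}

When geometry, permeabilities and turns are unrestricted, the energy functions that can be approximated with isotropic iron having concave magnetization curves are exactly those that pass the scalar tests. For the quadratic-plus-quartic models of the IM, it is enough to check that the quartic part is convex. The normal form \eqref{eq:normal} then provides realizable energies with either orientation of the no-load saliency, whereas circuits of independently saturating inductors provide only one. Which further constraints come from the cylindrical geometry of a standard motor remains open.

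\end{document}
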